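# Ridge Regression beyond Frequent Directions: Optimal Space for Every Number of Passes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent Directions (FD) gives a small-space iterative solver for ridge regression. With $d$ features and effective dimension $D$, it reaches relative error $\zeta^p$ in $p$ passes using $O(dD/\zeta)$ words. We determine the least memory with which any randomized algorithm can reach this error, for every $p$, up to factors polynomial in $p$ and the word length. For even $p$ it is
$$d+\min\{d^2,\ d^{2/3}(D/\zeta)^{4/3},\ D^2/\zeta^4\},$$
and odd $p$ follows a different formula. FD is optimal for one pass, but can be beaten polynomially for every larger constant number of passes. Our algorithm uses every second pass to spread the error evenly over all directions. The matching lower bound makes no assumption on the form of the algorithm. It rests on an entropy inequality for products of rectangular Gaussian matrices.

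## 1 Introduction

Given data $A\in\mathbb R^{n\times d}$, targets $y\in\mathbb R^n$ and $\gamma>0$, ridge regression asks for the minimizer $x^\star$ of
$$f(x)=\tfrac12\|Ax-y\|^2+\tfrac\gamma2\|x\|^2 .$$
When the rows arrive in a stream, one can find $x^\star$ by storing the Hessian $H=A^\top A+\gamma I$. This takes $d^2$ words. It is wasteful when the *effective dimension* $d_{\rm eff}(A)=\operatorname{tr}(A^\top AH^{-1})$ is at most some $D\ll d$.

Frequent Directions (Liberty, 2013; Ghashami et al., 2016) replaces $A$ by a deterministic summary $B\in\mathbb R^{m\times d}$. Shi and Phillips (2020) showed that using $B^\top B+\gamma I$ in place of $H$ gives relative error $O(D/m)$ in one pass. Dickens (2020) used the same matrix as a preconditioner, which gives error $O(D/m)^p$ in $p$ passes. That method, iFDRR, also outperformed the randomized sketches against which it was tested. Two questions remain.

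1. **Algorithms.** Is $(D/m)^p$ the best accuracy available from $md$ words? Must the memory contain the product $dD$ at all?
2. **Limits.** How much memory does an arbitrary $p$-pass algorithm need for a given accuracy?

### 1.1 Contributions

We answer both questions. Write $q=\lfloor p/2\rfloor$ and
$$S_0=\min\Big\{\Big(\frac{D^p\,d^{\,p-q}}{\varepsilon}\Big)^{\frac1{p-q/2}},\ \frac{D^2}{\varepsilon^{2/q}}\Big\},\qquad S^\star=d+\min\{d^2,S_0\}.$$
The second term of $S_0$ is omitted when $p=1$. Inputs have $O(L)$-bit entries; Section 2 gives the model.

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that the following holds for all $p\ge1$, $1\le D\le d$ and $\varepsilon\le\varepsilon_0$. Consider the task of returning $\hat x$ with $\|\hat x-x^\star\|\le\varepsilon\|x^\star\|$, with probability at least $2/3$, on every input with $d_{\rm eff}(A)\le D$.*

1. ***Upper bound.** Some $p$-pass algorithm does so with $O(S^\star L^3)$ bits.*
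2. ***Lower bound.** Every $p$-pass algorithm that does so uses $\Omega(S^\star/p^{16})$ bits.*

The result is easiest to read as a law for the error. The number $S_0$ is the solution of $\Phi(S_0)=\varepsilon$, where
$$\Phi(S)=\min\Big\{1,\frac{Dd}{S}\Big\}^{\lceil p/2\rceil}\Big(\frac{D}{\sqrt S}\Big)^{\lfloor p/2\rfloor}.\tag{1}$$
For memory $S$ between $d+D^2$ and $d^2$, passes therefore alternate in value. An odd-numbered pass contracts the error by the FD factor $Dd/S$, and is useless when $S\le Dd$. An even-numbered pass contracts it by the smaller factor $D/\sqrt S$.

In particular, the $md$ words used by iFDRR support error $(D/m)^p(m/d)^{q/2}$. Also, two passes reach constant accuracy with about $d+D^2$ words, whereas one pass needs $dD$. With near-linear memory, the theorem gives the number of passes exactly.

**Corollary 1.** *Fix $\alpha\in[0,1/2)$ and $\tau>0$. Let $D=d^\alpha$, $\varepsilon=d^{-\tau}$ and $L=O(\log d)$. Then $d\operatorname{polylog}d$ bits suffice with $2\lceil 2\tau/(1-2\alpha)\rceil$ passes. Any smaller number of passes requires $d^{1+\Omega(1)}$ bits.*

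This follows from $\Phi(d)=d^{-q(1/2-\alpha)}$ and $\Phi(d^{1+\eta})\ge d^{-p\eta}\Phi(d)$.

### 1.2 Related Work

| Method | Space for error $\zeta^p$, $p$ even |
|---|---|
| Exact Hessian | $d^2$ |
| Iterative Hessian Sketch | $dD/\zeta^2$ |
| iFDRR | $dD/\zeta$ |
| Iterative feature sketching, storing the sketched Hessian | $d+D^2/\zeta^8$ |
| **This paper, upper and lower bound** | $d+\min\{d^2,\ d^{2/3}(D/\zeta)^{4/3},\ D^2/\zeta^4\}$ |

*Table 1: Space bounds for fixed $p$, omitting logarithmic factors.*

The closest algorithms are those of Shi and Phillips (2020) and Dickens (2020). Refreshing a random sketch at each step goes back to the Iterative Hessian Sketch (Pilanci and Wainwright, 2016). A second line of work projects the features and recovers $x^\star$ through the dual (Zhang et al., 2013; Chowdhury et al., 2018; Lacotte and Pilanci, 2020). Kacham and Woodruff (2022) and Ma et al. (2026) analyse this approach with fresh sketches, at two passes per iteration. Our projected mode uses their outer iteration and error identity, with an inner solver that needs much less memory.

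Known lower bounds do not cover this trade-off. Ghashami et al. (2016) show that FD is optimal for covariance approximation. Shi and Phillips (2020) note that this falls short of a lower bound for regression. Kacham and Woodruff (2022) bound the sketch size of one particular estimator, and the communication needed to estimate the optimal value. Quadratic memory bounds are known for unregularized regression in a single pass (Dagan et al., 2019; Sharan et al., 2019). Matrix-vector lower bounds (Dereziński et al., 2026) do not apply to algorithms that see the rows.

**Our Approach.** For the upper bound, we record what FD discards in a TensorSketch (Pagh, 2013). Huang (2018) also treats the discarded part at random, by sampling, in order to save time. Removing a low-rank part to reduce variance is familiar from trace estimation (Meyer et al., 2021). Here the purpose is to change the *direction* of the error, so that the next pass removes more of it.

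For the lower bound, we use the chain structure of classical hard quadratics (Nemirovski and Yudin, 1983; Arjevani and Shamir, 2015). We also use the round-by-round argument for pointer chasing (Nisan and Wigderson, 1993). The links of our chain are Gaussian matrices that alternately expand and compress. We track the entropy of the chased vector with the Brascamp–Lieb inequality.

**Paper Outline.** Section 2 fixes the model and the sketches. Section 3 gives the algorithm and Section 4 the lower bound. All proofs are in the appendices.

## 2 Preliminaries and Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The letter $C$ denotes a sufficiently large absolute constant. Dividing $(A,y)$ by $\sqrt\gamma$, we assume $\gamma=1$. Put $G=A^\top A$, so that $H=I+G$ and $\nabla f(x)=H(x-x^\star)$.

**Streaming Model.** The rows and their targets arrive in an arbitrary order, which is the same in each pass. The algorithm keeps $S$ bits between rows. Its updates are arbitrary functions of its state, the current row, its position and a read-only random string. Its output depends on the final state and that string.

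We fix $L\ge C\log(pd/\varepsilon)$. There are at most $2^L$ rows, and all entries are multiples of $2^{-L}$ of magnitude at most $2^L$. A word is $O(L)$ bits.

**Frequent Directions.** Besides the usual spectral guarantee, we need a Frobenius bound. It says that the FD error occupies only about $m$ directions.

**Lemma 1.** *Let $Z\in\mathbb R^{n\times r}$ have $d_{\rm eff}(Z)\le D$. Let $m\ge20D$ and $\delta=5D/m\le1/4$. If $B$ is the $m$-row FD sketch of $Z$, then $E=Z^\top Z-B^\top B$ satisfies*
$$\|E\|\le\delta,\qquad \|E\|_F^2\le m\delta^2.\tag{2}$$

**TensorSketch.** Draw independent uniform maps $h_1,h_2:[r]\to\mathbb Z_K$ and sign vectors $\xi,\chi\in\{\pm1\}^r$. The sketch of $E\in\mathbb R^{r\times r}$ and the resulting estimate of $E$ are
$$\mathcal T(E)_l=\sum_{h_1(i)+h_2(j)=l}\xi_i\chi_jE_{ij},\qquad \tilde E_{ij}=\xi_i\chi_j\,\mathcal T(E)_{h_1(i)+h_2(j)}.$$
The sketch is linear. We can therefore accumulate $\mathcal T(Z^\top Z)$ during a pass and subtract $\mathcal T(B^\top B)$ afterwards. Variance bounds of the following kind are standard (Avron et al., 2014).

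**Lemma 2.** *For fixed $E,u,z$, we have $\mathbb E\tilde E=E$ and*
$$\mathbb E\big(u^\top(\tilde E-E)z\big)^2\le9\|E\|_F^2\|u\|^2\|z\|^2/K.$$

## 3 Iterative Ridge Regression in Two-Pass Rounds

Let $\hat H=I+B^\top B$. An iFDRR step $x\mapsto x-\hat H^{-1}\nabla f(x)$ multiplies the error by $-\hat H^{-1}E$, so it contracts by $\delta$. By (2), an error spread evenly over all $d$ directions would contract by $\delta\sqrt{m/d}$ instead. The first pass of Algorithm 1 produces such an error, and the second pass exploits it.

> **Algorithm 1: one round, from $x$ to $x^+$**
>
> In *full mode*, set $r=d$ and $\Omega=I_d$. In *projected mode*, set $r=s$ and draw $\Omega\in\mathbb R^{d\times s}$ with independent entries $\pm1/\sqrt s$. Let $Z=A\Omega$, $K=9mr$ and $J=\lceil\log_{16}r\rceil$.
>
> 1. **First pass.** Compute $g=-\Omega^\top\nabla f(x)$, the $m$-row FD sketch $B$ of $Z$, and $J$ independent TensorSketches of $Z^\top Z$.
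> 2. These give estimates $\tilde E_1,\dots,\tilde E_J$ of $E=Z^\top Z-B^\top B$. With $\hat H=I+B^\top B$, set $z_0=\hat H^{-1}g$ and $z_j=\hat H^{-1}(g-\tilde E_jz_{j-1})$. Set $w=x+\Omega z_J$.
> 3. **Second pass.** Compute $\nabla f(w)$.
> 4. Return $x^+=w-\hat H^{-1}\nabla f(w)$ in full mode, and $x^+=w-\nabla f(w)$ in projected mode.

No $r\times r$ matrix is formed, and a round uses $O(d+mr\log 2r)$ words. A TensorSketch update is one fast convolution (Pagh, 2013). Hence, in full mode, the extra time is within logarithmic factors of the $O(nmd)$ cost of FD.

Step 2 approximately solves $H_Zz=g$, where $H_Z=I+Z^\top Z$. The bound on its residual has the same order as for plain FD, but it is shared equally among all directions.

**Lemma 3.** *Fix $Z$, $B$ and $g$, and suppose that (2) holds with $\delta\le1/4$. Let $z^\star=H_Z^{-1}g$ and $\rho=H_Zz_J-g$. Then*
$$\mathbb E\,\rho\rho^\top\preceq\frac{9\delta^2}{r}\,\|z^\star\|^2\,I .$$

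**Theorem 2 (full mode).** *If (2) holds with $\delta\le1/4$, then*
$$\mathbb E\|x^+-x^\star\|^2\le9\,\delta^4\,\frac md\,\|x-x^\star\|^2 .$$

Two iFDRR steps give the factor $\delta^4$ in this bound.

If the memory is below $Dd$, a useful FD sketch of $A$ cannot be stored. Projected mode sketches $A\Omega$ instead, with only $O(D)$ rows. Its inner solve then has only constant accuracy. This suffices because the second pass is sensitive to about $D$ of the $s$ directions of $\rho$.

**Theorem 3 (projected mode).** *Let $m=\lceil80D\rceil$ and $s\ge C(D+\log 2p)$. There is an event $\mathcal E$, determined by $\Omega$ and of probability at least $1-1/(10p)$, such that*
$$\mathbb E\big[\|x^+-x^\star\|^2\,\mathbf 1_{\mathcal E}\big]\le\frac{150D}{s}\,\|x-x^\star\|^2 .$$

Taking $S=md$ in Theorem 2 and $S=Ds$ in Theorem 3 gives the two branches of (1). Appendix B deduces the upper bound of Theorem 1.

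## 4 Matching Lower Bounds

The lower bounds come from the following *chain problem*. Fix dimensions $n_0,\dots,n_p$. Let $v_0\in\mathbb R^{n_0}$ and $M_j\in\mathbb R^{n_j\times n_{j-1}}$ have independent standard Gaussian entries, and put
$$v_j=M_jv_{j-1}/\sqrt{n_{j-1}}.$$
Then $\mathbb E\|v_j\|^2=n_j$. The stream presents $M_p,\dots,M_1,v_0$ in this order, and the goal is to estimate $v_p$. Following the chain takes $p+1$ passes. With one pass fewer, an algorithm needs nearly the memory of a whole matrix.

**Theorem 4.** *Suppose that every $n_j\ge Cp^2$ and that $S\le\min_j n_{j-1}n_j/(Cp^2)$. Then the output $\hat v$ of any $p$-pass algorithm with $S$ bits satisfies*
$$\Pr\big[\|\hat v-v_p\|\le\sqrt{n_p}/5\big]\le1/10.$$

The proof shows that $v_j$ still has nearly maximal entropy after $j$ passes. Write $h$ for differential entropy in nats, and let $\kappa=\frac12\log(2\pi e)$ be the entropy of a standard Gaussian coordinate. Call a density *tame* if it is bounded by a multiple of a nondegenerate Gaussian density.

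**Lemma 4.** *Let $M\in\mathbb R^{k\times r}$ and $v\in\mathbb R^r$ be independent with tame densities, where $r\ge2$. Then*
$$\frac{h(Mv/\sqrt r\mid v)}k\ \ge\ \frac{h(M)}{kr}+\frac1{r-1}\Big(h(v)-r\kappa-\log\big(r\sqrt{\pi/2}\big)-\frac{\mathbb E\|v\|^2}{2r}\Big).$$

So entropy deficits *per coordinate* essentially add under multiplication, whatever the shape of $M$. This lets us alternate between very different dimensions $b$ and $s$.

We encode such a chain as a ridge problem with coupling strength $\lambda$. An expanding link attenuates the solution by $\lambda$, and a compressing link by $\lambda\sqrt{b/s}$. Each link holds $bs$ numbers but adds only $O(\lambda b)$ to the effective dimension.

**Theorem 5.** *Let $b,s$ be integers with $Cp^2\le b\le s\le d/(2p)$. Suppose that*
$$0<\lambda\le\frac{\min\{1,D/b\}}{Cp},\qquad \varepsilon\le\frac{\lambda^p(b/s)^{q/2}}{C}.$$
*Then every $p$-pass algorithm for the task of Theorem 1 uses at least $bs/(Cp^2)$ bits.*

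With $b\approx\max\{D,S/d\}$, $s\approx S/b$ and $\lambda\approx D/b$, the two attenuation factors are the two factors in (1). The next bound covers the remaining low-accuracy range.

**Lemma 5.** *For $\varepsilon\le1/100$, every $p$-pass algorithm for the task of Theorem 1 uses $\Omega(d+D^2/p^4)$ bits.*

Appendix C proves Lemma 4 and Theorem 4. Appendix D proves the reductions and completes Theorem 1.

## 5 Conclusion

We have determined the randomized space complexity of ridge regression in terms of dimension, effective dimension, accuracy and passes. One-pass FD is optimal even against randomized algorithms. With more passes, the optimum is attained by combining FD with a random sketch of what it discards.

The bounds match up to polylogarithmic factors whenever $p$ and $L$ are polylogarithmic. We have not optimized the factor $p^{16}$, so the bounds are not tight for polynomially many passes. The lower bound uses an adversarial row order, and we do not address random order.

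## References

- Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
- Avron, H., Nguyen, H., and Woodruff, D. Subspace embeddings for the polynomial kernel. *NeurIPS*, 2014.
- Barthe, F. On a reverse form of the Brascamp–Lieb inequality. *Invent. Math.* 134, 1998.
- Carlen, E. and Cordero-Erausquin, D. Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities. *GAFA* 19, 2009.
- Chowdhury, A., Yang, J., and Drineas, P. An iterative, sketching-based framework for ridge regression. *ICML*, 2018.
- Cohen, M., Nelson, J., and Woodruff, D. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016. arXiv:1507.02268.
- Dagan, Y., Kur, G., and Shamir, O. Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498, 2019.
- Dereziński, M., Epperly, E., and Meyer, R. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
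- Dickens, C. Ridge regression with Frequent Directions: statistical and optimization perspectives. arXiv:2011.03607, 2020.
- Forster, J. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS* 65, 2002.
- Ghashami, M., Liberty, E., Phillips, J., and Woodruff, D. Frequent Directions: simple and deterministic matrix sketching. *SIAM J. Comput.* 45, 2016.
- Huang, Z. Near optimal Frequent Directions for sketching dense and sparse matrices. *ICML*, 2018.
- Kacham, P. and Woodruff, D. Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653, 2022.
- Lacotte, J. and Pilanci, M. Adaptive and oblivious randomized subspace methods for high-dimensional optimization. arXiv:2012.07054, 2020.
- Liberty, E. Simple and deterministic matrix sketching. *KDD*, 2013.
- Ma, L., Li, Q., and Drineas, P. The advantages of fresh sketching for ridge regression. arXiv:2609.38565, 2026.
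- Meyer, R., Musco, C., Musco, C., and Woodruff, D. Hutch++: optimal stochastic trace estimation. *SOSA*, 2021.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.* 22, 1993.
- Pagh, R. Compressed matrix multiplication. *ACM Trans. Comput. Theory* 5, 2013.
- Pilanci, M. and Wainwright, M. Iterative Hessian sketch. *JMLR* 17, 2016.
- Sharan, V., Sidford, A., and Valiant, G. Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544, 2019.
- Shi, B. and Phillips, J. A deterministic streaming sketch for ridge regression. arXiv:2002.02013, 2020.
- Tyler, D. A distribution-free M-estimator of multivariate scatter. *Ann. Statist.* 15, 1987.
- Zhang, L., Mahdavi, M., Jin, R., Yang, T., and Zhu, S. Recovering the optimal solution by dual random projection. *COLT*, 2013.

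## Appendix A: Properties of the Sketches

**Proof of Lemma 1.** We follow Ghashami et al. (2016), allowing for rounding. FD inserts each row into a zero row of $B$ and then subtracts $\sigma_m^2(B)$ from all squared singular values. This removes from $B^\top B$ a rank-$m$ projection times $\sigma_m^2(B)$.

Let $E_0\succeq0$ be the total removed and let $t$ be the sum of the thresholds. Then $\|E_0\|\le t$ and $\operatorname{tr}E_0=mt$. We round $B$ to $O(L)$ bits after each step. Thus $E=E_0+E_1$, where the rounding term $E_1$ has nuclear norm at most $1/m$.

Let $k$ be the number of singular values of $Z$ above $1$, and let $\Delta_k$ be the sum of squares of the others. Then
$$k+\Delta_k=\sum_i\min\{1,\sigma_i^2(Z)\}\le2D.$$
Split $\operatorname{tr}E_0$ between the top $k$ right singular directions and their complement. Since $E_0\preceq Z^\top Z-E_1$, this gives $mt\le kt+\Delta_k+1/m$. Hence $t\le4D/m$. Also $\|E_0\|_F^2\le\|E_0\|\operatorname{tr}E_0\le mt^2$. Adding $E_1$ gives (2). ∎

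**Proof of Lemma 2.** For $\alpha=(i,j)$, write $\epsilon_\alpha=\xi_i\chi_j$ and $l_\alpha=h_1(i)+h_2(j)$. With $U=uz^\top$,
$$u^\top(\tilde E-E)z=\sum_{\alpha\ne\beta}U_\alpha E_\beta\,\epsilon_\alpha\epsilon_\beta\,\mathbf 1[l_\alpha=l_\beta].$$
Each term has mean zero. In the expanded square, each product of signs has mean $0$ or $1$, and each product of indicators has mean at most $1/K$. With entrywise absolute values, the second moment is therefore at most
$$K^{-1}\,\mathbb E\big[(\xi^\top|U|\chi)^2(\xi^\top|E|\chi)^2\big].$$
Applying $\mathbb E(\xi^\top a)^4\le3\|a\|^4$ twice, with Minkowski's inequality, gives $\mathbb E(\xi^\top X\chi)^4\le9\|X\|_F^4$ for every $X$. Cauchy–Schwarz finishes the proof. ∎

## Appendix B: Analysis of the Algorithm

### B.1 Proof of Lemma 3

By scaling, assume $\|z^\star\|=1$; the case $g=0$ is trivial. Put $N_j=\tilde E_j-E$. It has mean zero and is independent of $z_{j-1}$. Lemma 2 and (2) give, for fixed $z$,
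$$\mathbb E\,(N_jz)(N_jz)^\top\preceq(\delta^2/r)\|z\|^2I.\tag{3}$$
Since $z^\star=\hat H^{-1}(g-Ez^\star)$, we have $z_0-z^\star=\hat H^{-1}Ez^\star$ and
$$z_j-z^\star=-\hat H^{-1}E(z_{j-1}-z^\star)-\hat H^{-1}N_jz_{j-1}.\tag{4}$$
The two terms are uncorrelated, and $\|\hat H^{-1}\|\le1$. If $\mathbb E\|z_{j-1}-z^\star\|^2\le1$, then $\mathbb E\|z_{j-1}\|^2\le4$, and so $\mathbb E\|z_j-z^\star\|^2\le5\delta^2\le1$. By induction, $\mathbb E\|z_j\|^2\le4$ for all $j$.

Let $\rho_j=H_Z(z_j-z^\star)$. Multiply (4) by $H_Z=\hat H+E$ and use $H_Z\hat H^{-1}E=E\hat H^{-1}H_Z$. This gives
$$\rho_j=-E\hat H^{-1}\rho_{j-1}-(I+E\hat H^{-1})N_jz_{j-1}.$$
By (3), the numbers $c_j=\|\mathbb E\rho_j\rho_j^\top\|$ satisfy
$$c_0\le\tfrac{25}{16}\delta^2,\qquad c_j\le\tfrac1{16}c_{j-1}+\tfrac{25}{4}\,\delta^2/r .$$
Since $16^J\ge r$, we get $c_J\le(\frac{25}{16}+\frac{20}3)\delta^2/r\le9\delta^2/r$. ∎

### B.2 Proof of Theorem 2

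Here $H_Z=H$ and $z^\star=x^\star-x$, so $w-x^\star=H^{-1}\rho$. Thus $x^+-x^\star=-\hat H^{-1}EH^{-1}\rho$. The matrix in front of $\rho$ has squared Frobenius norm at most $m\delta^2$. Now apply Lemma 3. ∎

### B.3 Proof of Theorem 3

We use Theorem 1 of Cohen et al. (2016), specialized to sign matrices. For fixed $Y$ and $s\ge C(k+\log(1/\vartheta))$, with probability at least $1-\vartheta$,
$$\|Y(\Omega\Omega^\top-I)Y^\top\|\le\tfrac14\big(\|Y\|^2+\|Y\|_F^2/k\big).$$
Take $Y=(I+AA^\top)^{-1/2}A$, so that $\|Y\|\le1$ and $\|Y\|_F^2\le D$. Let $\mathcal E$ be the event
$$\|Y(\Omega\Omega^\top-I)Y^\top\|\le\tfrac12,\qquad\|Y\Omega\|_F^2\le2D .$$
The cited result with $k=\lceil D\rceil$ controls the first condition. For the second, sign sums are subgaussian, so $\mathbb E\exp(s\|\Omega^\top u\|^2/4)\le2^{s/2}$ for unit $u$. The ratio $\|Y\Omega\|_F^2/\|Y\|_F^2$ is a convex combination of variables $\|\Omega^\top u\|^2$. By Jensen's and Markov's inequalities, it exceeds $2$ with probability at most $(2/e)^{s/2}$. Hence $\mathcal E$ has the stated probability.

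Define
$$V=A^\top(I+ZZ^\top)^{-1}A=Y^\top\big(I+Y(\Omega\Omega^\top-I)Y^\top\big)^{-1}Y.$$
On $\mathcal E$, the middle factor has norm at most $2$, and $\|Y\Omega\|^2\le3/2$. Therefore
$$\|V\Omega\|^2\le6,\qquad\|V\Omega\|_F^2\le8D,\qquad d_{\rm eff}(Z)=\operatorname{tr}(\Omega^\top V\Omega)\le4D.$$
In particular, Lemma 1 gives (2) with $\delta\le1/4$.

Let $e=x^\star-x$, so that $g=\Omega^\top(I+G)e$. The definition of $V$ gives
$$G\Omega H_Z^{-1}=V\Omega,\qquad G-V\Omega\Omega^\top G=V.$$
Since $z_J=H_Z^{-1}(g+\rho)$, these identities yield
$$x^+-x^\star=G(e-\Omega z_J)=V(I-\Omega\Omega^\top)e-V\Omega\rho,\tag{5}$$
$$z^\star=H_Z^{-1}\Omega^\top e+(V\Omega)^\top e.$$

On $\mathcal E$, the first term of (5) has norm at most $2\|Y(I-\Omega\Omega^\top)e\|$. For any $u$, we have $\mathbb E(u^\top(I-\Omega\Omega^\top)e)^2\le2\|u\|^2\|e\|^2/s$. So this term has second moment at most $8D\|e\|^2/s$ on $\mathcal E$.

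Next, $\mathbb E[\|z^\star\|^2\mathbf 1_{\mathcal E}]\le2\mathbb E\|\Omega^\top e\|^2+12\|e\|^2=14\|e\|^2$. Apply Lemma 3 conditionally on $\Omega$. On $\mathcal E$, the second term of (5) has second moment at most
$$8D\cdot\frac9{16s}\cdot14\|e\|^2=\frac{63D}{s}\|e\|^2.$$
Finally, $2(8+63)\le150$. ∎

### B.4 The upper bound in Theorem 1

Start from $x=0$ and use fresh randomness in each round. Note that $S_0\ge D^2$, because $d\ge D$.

*Case $S_0\ge Dd$.* Let $m=\lceil CS_0/d\rceil$. If $m\ge d$, store $G$ and $A^\top y$ exactly, in $O(d^2)=O(S^\star)$ words. Otherwise run $q$ rounds in full mode. If $p$ is odd, add one iFDRR step, computing $B$ and the gradient in the same pass. The root-mean-square relative error is at most
$$\big(3\delta^2\sqrt{m/d}\big)^q\delta^{p-2q}\le9^p\,\Phi(md)\le(9/\sqrt C)^p\varepsilon\le\varepsilon/10 .$$

*Case $S_0<Dd$.* Then $q\ge1$ and $S_0=D^2\varepsilon^{-2/q}$. Let $s$ be the least power of $4$ above $C(S_0/D+\log2p)$, and run $q$ rounds in projected mode. All the events $\mathcal E$ hold with probability at least $9/10$. The second moment of the relative error on their intersection is at most $(150D/s)^q\le\varepsilon^2/100$.

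In both cases, Markov's inequality gives success probability at least $0.89$. The space is $O(S^\star L^2)$ words.

*Precision.* The first pass computes $A^\top y$ exactly. If it is zero, we return zero. Otherwise $\|x^\star\|\ge\|A^\top y\|/\|H\|\ge2^{-O(L)}$.

We round the stored iterates to multiples of $2^{-CL}$. Gradients and TensorSketches can then be accumulated exactly, and Lemma 1 already allows for rounding $B$. Since $\|H\|\le2^{O(L)}$, rounding adds at most $\varepsilon\|x^\star\|/(100p)$ to the error in each round. We abort if an iterate exceeds $2^{CL}$ in norm. By the second-moment bounds above, this costs probability at most $1/100$. The success probability remains above $2/3$. ∎

## Appendix C: The Chain Problem

We use three classical facts.

- **Gibbs' inequality.** For $\psi\ge0$, we have $h(X)\le-\mathbb E\log\psi(X)+\log\int\psi$.
- **Geometric Brascamp–Lieb inequality** (Barthe, 1998). Let linear maps $B_i$ and weights $c_i>0$ satisfy $B_iB_i^\top=I$ and $\sum_ic_iB_i^\top B_i=I$. Then $\int\prod_if_i(B_ix)^{c_i}dx\le1$ for all probability densities $f_i$.
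- **Hardy–Littlewood inequality.** The integral of a product of two nonnegative functions does not decrease when both are replaced by their symmetric decreasing rearrangements.

Take $f_i$ to be the density of $B_iX$. The first two facts then give, as in Carlen and Cordero-Erausquin (2009),
$$h(X)\le\sum_ic_i\,h(B_iX).\tag{6}$$
We also use the bound $\omega_r\le(2\pi e/r)^{r/2}$ on the volume of the unit ball in $\mathbb R^r$.

### C.1 Proof of Lemma 4

*Step 1: make the direction of $v$ isotropic.* This is the normalization of Tyler (1987) and Forster (2002). Consider the continuous function $F(T)=\mathbb E\log\|Tv\|$ on matrices of determinant one. If $u$ is a top right singular vector of $T$, then $\|Tv\|\ge\|T\|\,|u^\top v|$. By tameness, $\mathbb E\log|u^\top v|$ is bounded below uniformly over unit $u$. So $F(T)\to\infty$ as $\|T\|\to\infty$, and $F$ has a minimizer $T$.

Let $\theta=Tv/\|Tv\|$. Differentiating $F(e^{tX}T)$ at $t=0$ gives $\mathbb E\,\theta^\top X\theta=0$ for every traceless $X$. Hence $\mathbb E\,\theta\theta^\top=I/r$.

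*Step 2: apply Brascamp–Lieb.* Put $M'=MT^{-1}$, so that $h(M')=h(M)$. For unit $u$, put $\phi(u)=h(M'u)$. This function is bounded, by tameness.

The mean of the bounded random vector $(\theta\theta^\top,\phi(\theta))$ lies in the convex hull of its range. So there are finitely many unit vectors $u_i$ and convex weights $w_i$ with
$$\sum_iw_iu_iu_i^\top=I/r,\qquad\sum_iw_i\phi(u_i)=\mathbb E\phi(\theta).$$
The maps $X\mapsto Xu_i$ on $\mathbb R^{k\times r}$, with weights $c_i=rw_i$, satisfy the hypotheses of (6). Thus $h(M)\le r\,\mathbb E\phi(\theta)$. Since $Mv=\|Tv\|M'\theta$ and $M$ is independent of $v$,
$$\frac{h(Mv/\sqrt r\mid v)}k\ge\frac{h(M)}{kr}+\mathbb E\log\frac{\|Tv\|}{\sqrt r}.\tag{7}$$

*Step 3: bound the last term.* Let
$$\psi(x)=(\|Tx\|/\sqrt r)^{-(r-1)}\,e^{-\|x\|^2/(2r)}.$$
As $\det T=1$, rearranging the first factor replaces $T$ by $I$. The Hardy–Littlewood inequality and polar coordinates give
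$$\int\psi\le r^{(r-1)/2}\cdot r\omega_r\cdot\sqrt{\pi r/2}\le r\sqrt{\pi/2}\;e^{r\kappa}.$$
By Gibbs' inequality,
$$h(v)\le(r-1)\,\mathbb E\log\frac{\|Tv\|}{\sqrt r}+\frac{\mathbb E\|v\|^2}{2r}+\log\big(r\sqrt{\pi/2}\big)+r\kappa .$$
Substituting this into (7) proves the lemma. ∎

### C.2 Proof of Theorem 4

By averaging, fix the random string. Give $M_j$ to player $j$, where $M_0=v_0$. In each pass, the players act in the order $p,\dots,0$. Each runs the algorithm on her input and writes its state on a blackboard.

We strengthen this protocol. For $0\le t<p$, player $t$ writes her entire input on her turn in pass $t+1$. She is silent afterwards, since the others can simulate her. Let $\Pi_t$ be the blackboard just before she writes her input, and let $\Pi_p$ be the final blackboard. The output $\hat v$ is a function of $\Pi_p$.

Once the revealed inputs are fixed, the remaining inputs consistent with a blackboard form a product set. This has three consequences.

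1. Given $\Pi_t$, the inputs $M_t,\dots,M_p$ are independent. Almost surely, each is a Gaussian restricted to a set of positive measure. For $t\ge1$, the vector $v_{t-1}$ is known and nonzero. So, for $t<p$, the variables $v_t$ and $M_{t+1}$ are conditionally independent and tame.
2. Given the preceding blackboard, whatever another player writes is independent of $M_{t+1}$. Player $t+1$ has written at most $pS$ bits in $\Pi_t$. The chain rule for mutual information gives $h(M_{t+1}\mid\Pi_t)\ge n_tn_{t+1}\kappa-pS$.
3. The blackboard $\Pi_{t+1}$ consists of $\Pi_t$, $M_t$ and further messages of the players $j\ge t+2$. Given $\Pi_t$, these additions are independent of $M_{t+1}$. Hence $h(v_{t+1}\mid\Pi_{t+1})=h(v_{t+1}\mid\Pi_t,v_t)$.

Define the deficit $\eta_t=\kappa-h(v_t\mid\Pi_t)/n_t$. It is nonnegative because $\mathbb E\|v_t\|^2=n_t$. Also $\eta_0=0$, because $\Pi_0$ is independent of $v_0$.

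Apply Lemma 4 conditionally on $\Pi_t$ and average. Using $\sqrt{\pi e/2}<3$, we obtain
$$\eta_{t+1}\le\frac{n_t}{n_t-1}\,\eta_t+\frac{\log(3n_t)}{n_t-1}+\frac{pS}{n_tn_{t+1}}.$$
With $b=\min_jn_j\ge Cp^2$, this gives
$$\eta_p\le e^{p/(b-1)}\Big(\frac{p\log(3b)}{b-1}+\frac1C\Big)\le\frac1{20}.$$

Let $\mathsf P$ be the law of $(\Pi_p,v_p)$. Let $\mathsf Q$ be the law obtained by replacing $v_p$ with an independent standard Gaussian. Since $\mathbb E\|v_p\|^2=n_p$, we have $\mathrm{KL}(\mathsf P\|\mathsf Q)=n_p\eta_p$.

Every ball of radius $\sqrt{n_p}/5$ has Gaussian measure at most $(\sqrt e/5)^{n_p}\le e^{-n_p}$. So success has $\mathsf Q$-probability at most $e^{-n_p}$. Data processing gives
$$n_p\eta_p\ge n_p\,\mathsf P(\text{success})-\log2.$$
Hence $\mathsf P(\text{success})\le1/10$. ∎

## Appendix D: From Chains to Ridge Regression

In both reductions, the unknown is split into layers $x=(x_0,\dots,x_p)$ with $x_j\in\mathbb R^{n_j}$. Unused columns are zero. Block $j$ of the rows depends only on $M_j$, and block $0$ only on $v_0$. The blocks arrive in the order $p,\dots,0$.

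We describe real instances. To fit the model, clip their entries to $[-2^L,2^L]$ and round them towards zero. On the events used below, there are at most $d$ rows and all entries are at most $\operatorname{poly}(d/\varepsilon)$. For the rounded data $(A',y')$, the solution moves by at most
$$\|A'^\top y'-A^\top y\|+\|A'^\top A'-G\|\,\|x^\star\|\le\varepsilon.$$
We bound $d_{\rm eff}$ either by $\|A\|_F^2$ or by the number of rows. Rounding increases neither.

### D.1 Proof of Theorem 5

Let $n_j=b$ for even $j$ and $n_j=s$ for odd $j$. Block $0$ has rows $\sqrt\lambda\,I_b$ on layer $0$, with targets $(1+\lambda)v_0/\sqrt{\lambda b}$. Block $j\ge1$ consists of the $b$ linear forms $\sqrt\lambda(P_jx_{j-1}-Q_jx_j)$ with zero targets, where
$$(P_j,Q_j)=\begin{cases}(I_b,\ M_j^\top/\sqrt s),&j\text{ odd},\\ (M_j/\sqrt s,\ I_b),&j\text{ even}.\end{cases}$$
In both cases, $Q_j^\top P_j=M_j/\sqrt s$.

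*An exact recursion.* Consider the ridge problem formed by blocks and layers $0,\dots,j$. Let $u_j$ be the last layer of its solution. Let $R_j$ be the last diagonal block of its inverse Hessian, so that $0\preceq R_j\preceq I$. Then $u_0=v_0/\sqrt b$ and $u_p=x^\star_p$.

Adding layer $j$ extends the Hessian by an identity block and the solution by zeros. Adding block $j$ and applying Woodbury's identity then gives
$$u_j=\lambda Q_j^\top W_j^{-1}P_ju_{j-1},\qquad W_j=I_b+\lambda\big(P_jR_{j-1}P_j^\top+Q_jQ_j^\top\big).$$

*Comparison with the chain.* Define $\bar u_0=u_0$ and $\bar u_j=\lambda M_j\bar u_{j-1}/\sqrt s$. Put $\Lambda_j=\prod_{i=1}^j\lambda\sqrt{n_i/s}$. By induction, $\bar u_j=\Lambda_jv_j/\sqrt{n_j}$. Moreover, $\Lambda_p=\lambda^p(b/s)^{q/2}$. Subtracting the two recursions,
$$u_j-\bar u_j=\frac{\lambda M_j}{\sqrt s}(u_{j-1}-\bar u_{j-1})-\lambda Q_j^\top(I-W_j^{-1})P_ju_{j-1}.\tag{8}$$

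Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $e_j=\|u_j-\bar u_j\|_{L^2}/\Lambda_j$. The matrix $M_j$ is independent of $(u_{j-1},\bar u_{j-1})$. So the first term of (8) has $L^2$ norm exactly $\Lambda_je_{j-1}$.

For the second term, put $\nu=\|M_j\|/\sqrt s$. Since $b\le s$, each fixed moment of $\nu$ is bounded by an absolute constant. Also $\|I-W_j^{-1}\|\le\lambda(1+\nu^2)$. The norm of the second term is therefore at most
$$\lambda^2(1+\nu^2)\,\nu\,\|u_{j-1}\|\quad(j\text{ odd}),\qquad\lambda^2(1+\nu^2)\,\|M_ju_{j-1}\|/\sqrt s\quad(j\text{ even}).$$
Condition on $u_{j-1}$. In the even case, use Cauchy–Schwarz and $\mathbb E\|M_ju\|^4\le3b^2\|u\|^4$. In both cases the $L^2$ norm is at most
$$C_0\lambda^2\sqrt{n_j/s}\;\|u_{j-1}\|_{L^2}\le C_0\lambda\,\Lambda_j(1+e_{j-1})$$
for an absolute constant $C_0$. Hence $1+e_j\le(1+C_0\lambda)(1+e_{j-1})$. Since $e_0=0$ and $\lambda\le1/(Cp)$, we get $e_p\le1/100$.

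*The reduction.* We have $\mathbb E\|A\|_F^2=(2p+1)\lambda b$ and $\|x^\star\|\le\|A^\top y\|=(1+\lambda)\|v_0\|/\sqrt b$. By Markov's inequality, with probability at least $0.97$,
$$\|A\|_F^2\le D,\qquad\|A^\top y\|\le20,\qquad\|x_p^\star-\bar u_p\|\le\Lambda_p/10 .$$
On this event, a correct algorithm returns $\hat x$ with $\|\hat x-x^\star\|\le22\varepsilon\le\Lambda_p/10$, with probability at least $2/3$. Then $\hat v=\sqrt{n_p}\,\hat x_p/\Lambda_p$ is within $\sqrt{n_p}/5$ of $v_p$. Every link has $n_{j-1}n_j=bs$, so Theorem 4 gives the bound. ∎

### D.2 Proof of Lemma 5

*The bound $\Omega(d)$.* Take a single uniform row $a\in\{\pm1\}^d$ with target $1$. Then $d_{\rm eff}<1$ and $x^\star=a/(d+1)$. A correct output has the sign of $a$ in all but $\varepsilon^2d$ coordinates. So a given output is correct for at most $2^{d/10}$ rows $a$. For a fixed random string there are at most $2^S$ outputs. Thus $2^{S+d/10}\ge\frac23\,2^d$, which gives $S=\Omega(d)$.

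*The bound $\Omega(D^2/p^4)$.* Let every $n_j$ equal $b=\lfloor D/(p+1)\rfloor$. If $b<Cp^2$, then $D=O(p^3)$ and $D^2/p^4=O(d)$, so we are done. Otherwise consider the square system $A_0x=y_0$ given by
$$x_0=v_0,\qquad x_j-M_jx_{j-1}/\sqrt b=0\quad(0<j<p),\qquad x_p-\sqrt{p/b}\,M_px_{p-1}=0 .$$
Its solution is $z=(v_0,\dots,v_{p-1},\sqrt p\,v_p)$, and $\mathbb E\|z\|^2=2pb$. Each nonzero block of $A_0^{-1}$ is a product of consecutive links, with mean squared Frobenius norm at most $pb$. So $\mathbb E\|A_0^{-1}\|_F^2\le d^3$.

Use the input $(A,y)=\mu(A_0,y_0)$ with $\mu=1000d^2$. It has at most $D$ rows, and
$$x^\star=z-(I+\mu^2A_0^\top A_0)^{-1}z.$$
In particular, $\|x^\star\|\le\|z\|$. With probability at least $0.98$, we have $\|z\|\le15\sqrt{pb}$ and $\|x^\star-z\|\le10^{-4}\|z\|$. A correct output then satisfies $\|\hat x_p/\sqrt p-v_p\|\le\sqrt b/5$. Theorem 4 gives $S\ge b^2/(Cp^2)=\Omega(D^2/p^4)$. ∎

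### D.3 The lower bound in Theorem 1

Let $N=\min\{d^2,S_0\}$. By Lemma 5, it suffices to prove $S=\Omega(N/p^{16})$.

Put $\beta=\max\{D,N/d\}$ and $\sigma=N/\beta$. Since $D^2\le N\le d^2$, we have $D\le\beta\le\sigma\le d$. Since $\Phi$ is nonincreasing,
$$\varepsilon\le\Phi(N)=(D/\beta)^p(\beta/\sigma)^{q/2}.\tag{9}$$
Let $C$ be the constant of Theorem 5. Set $\ell=4Cp$ and $\varepsilon_0=\min\{1/100,(4C)^{-2}\}$.

If $\beta<2\ell^4$, then $N\le2\ell^4d$ and Lemma 5 suffices. So assume $\beta\ge2\ell^4$. Every choice of $b$ below is then at least $Cp^2$.

1. **$p=1$.** Take $b=\lfloor\beta/\ell^2\rfloor$, $s=\lfloor d/2\rfloor$ and $\lambda=\ell\varepsilon$. By (9) and $\varepsilon\le\varepsilon_0$, we have $\lambda\le\min\{1,D/b\}/\ell$. Theorem 5 gives $S=\Omega(\beta d)=\Omega(N)$.

2. **$p\ge2$ and $\sigma\ge4\ell^8\beta$.** Take $b=\lceil\beta\rceil$, $s=\lfloor\sigma/\ell^8\rfloor$ and $\lambda=D/(\ell\beta)$. Since $4q\ge p+1$, (9) gives $\lambda^p(b/s)^{q/2}\ge\ell^{4q-p}\varepsilon\ge\ell\varepsilon$. Theorem 5 gives $S=\Omega(N/p^{10})$.

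3. **$p\ge2$, $\sigma<4\ell^8\beta$ and $\beta\ge\ell^2D$.** Take $b=s=\lfloor\beta/\ell^2\rfloor$ and $\lambda=\ell D/\beta\le\min\{1,D/b\}/\ell$. By (9), $\lambda^p\ge\ell\varepsilon$. Theorem 5 gives $S=\Omega(\beta^2/p^6)=\Omega(N/p^{14})$.

4. **$p\ge2$, $\sigma<4\ell^8\beta$ and $\beta<\ell^2D$.** Then $N<4\ell^{12}D^2$, and Lemma 5 gives $S=\Omega(N/p^{16})$.

These cases are exhaustive, which completes the proof of Theorem 1. ∎
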